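# A sharp efficiency threshold for Bayesian envelope quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian envelope quantile regression joins an asymmetric Laplace likelihood for the response to a normal likelihood for the predictors. We determine when it estimates the slope more precisely than a standard Bayesian quantile regression. For a fixed number of predictors and under regularity conditions, we derive the limit law of the posterior mean at every envelope dimension not below the true one. Suppose that the predictors are elliptical with kurtosis factor $\omega$, and that the errors are independent of them, with density $f$ at the $\tau$th quantile and mean check loss $\sigma_0$. Put $\kappa=\omega f\sigma_0/\{\tau(1-\tau)\}$. The worst-case ratio of asymptotic mean squared errors, envelope to standard, is one if $\kappa\le2$ and $\kappa^2/\{4(\kappa-1)\}$ if $\kappa>2$. For normal predictors, enveloping is therefore safe for all log-concave errors, whereas its loss is unbounded for Cauchy errors. Fixing the scale parameter at a plug-in value removes the loss. At the true dimension, a similar threshold governs prediction under heteroskedastic errors with a finite mean.

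*Key words and phrases:* Asymmetric Laplace distribution; Asymptotic efficiency; Envelope model; Model misspecification; Quantile regression.

## 1. Introduction

Envelope methods come with a useful guarantee: when the envelope structure holds, imposing it cannot increase the asymptotic variance. This has been proved for correctly specified likelihoods [4, 3, 5], and for quantile and Huber regressions fitted by the optimally weighted generalized method of moments [6, 20]. These results treat the envelope dimension as known. Lee, Chakraborty and Su [14] introduced the Bayesian envelope quantile regression (BEQR), and found numerically that it improves on the standard Bayesian quantile regression (BQR). Their working likelihood is in general neither correct nor optimally weighted, so the existing guarantees do not apply.

The effect of the asymmetric Laplace distribution (ALD) on the BQR is well studied [19, 16, 15, 18, 11]; see [2, 12] for general theory. There, the scale parameter determines the width of the credible intervals, but has no first-order effect on the estimator. In the BEQR, the response and the predictors both carry information on the direction of the slope, and the scale parameter decides how they are weighted. It therefore affects the estimator itself. In this article, we ask for which data distributions the learned scale makes enveloping safe, and how much is lost otherwise.

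For elliptical predictors, the answer depends on one number $\kappa$. With errors independent of the predictors, we find the exact worst-case risk ratio, and show that the BEQR is never worse precisely when $\kappa\le 2$ (Theorem 2). This holds at the true dimension and at every larger dimension below the full one, where the limit need not be normal. Theorem 3 translates the threshold into a sharp condition on the shape of the error density. Theorem 4 treats heteroskedasticity at the true dimension, and Corollary 1 gives a remedy.

The role of the number two is familiar from the combination of two unbiased estimators with inexact weights; see [8] for that problem. The main technical step here is the limit law of the posterior mean (Theorem 1). It allows an overspecified dimension, tied eigenvalues and, under a spectral separation condition, errors with an infinite mean.

## 2. A review of the BEQR model

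Fix $\tau\in(0,1)$, and let $\rho(t)=t\{\tau-I(t<0)\}$. For an envelope dimension $u$, the working model of [14] is

$$
Y=\mu_Y+\eta^T\Gamma_1^T(X-\mu_X)+\sigma\varepsilon,\qquad X\sim N_p(\mu_X,\ \Gamma_1\Omega_1\Gamma_1^T+\Gamma_2\Omega_2\Gamma_2^T),\tag{2.1}
$$

where $\varepsilon$ has the ALD density $\tau(1-\tau)e^{-\rho(t)}$. The matrices $\Gamma_1$ and $\Gamma_2$ are orthonormal bases, depending continuously on $A\in\mathbb R^{(p-u)\times u}$, of the column space $S$ of $(I_u,A^T)^T$ and of $S^\perp$. We call the set of such subspaces $S$ the *chart*.

We use the priors of [14], with fixed hyperparameters. The priors of $\mu_Y$ and $\mu_X$ are flat, $A$ has a matrix normal density $\pi_A$, and

$$
\sigma\sim \mathrm{IG}(a_\sigma,b_\sigma),\qquad \eta\mid\sigma,A\sim N(\Gamma_1^Te,\sigma M^{-1}),\qquad \Omega_j\sim\mathrm{IW}(\Psi_j,\nu_j).
$$

The BEQR estimator $\hat\beta_u$ is the posterior mean of $\beta=\Gamma_1\eta$. The BQR estimator is $\hat\beta_p$.

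## 3. The limit of the BEQR estimator

### 3.1 Formulation

The data are $n$ independent copies of $(X,Y)$, where $Y=\alpha_0+\beta_0^TX+\epsilon$ and $\mathrm{cov}(X)=\Sigma$. We do not assume that (2.1) holds. The true envelope is $\mathcal E_0=\mathrm{span}(\beta_0,\Sigma\beta_0,\Sigma^2\beta_0,\ldots)$, of dimension $d$. Thus, $\beta_0=\sum_{i=1}^db_iv_i$, where $b_i\ne0$ and the $v_i$ are orthonormal eigenvectors of $\Sigma$ with distinct eigenvalues $\lambda_1,\ldots,\lambda_d$.

For $u\ge d$, let $\mathcal M$ be the set of $u$-dimensional $\Sigma$-invariant subspaces that contain $\beta_0$. It is a finite union of compact manifolds. Let $\mathcal M^*$ be the union of those of largest dimension. We impose the following conditions.

**(C1)** $\mathrm E|X|^4<\infty$, $\Sigma$ is positive definite, and $\beta_0\ne0$.

**(C2)** There are positive functions $f$ and $\bar f$, with $\mathrm E[\{f(X)+\bar f(X)\}(1+|X|)^3]<\infty$, such that $|P(\epsilon\le t\mid X)-\tau-f(X)t|\le\bar f(X)t^2$ for all $t$.

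**(C3)** Either $\mathrm E|\epsilon|<\infty$, or $\mathrm E|\epsilon|^{2/3}<\infty$ and $\lambda_1,\ldots,\lambda_d$ are simple eigenvalues of $\Sigma$.

**(C4)** Some member of $\mathcal M^*$ lies in the chart.

For errors independent of $X$, (C2) holds if the $\tau$th quantile is zero and the density is positive and Lipschitz near zero. We then take $f$ to be the density at zero. Condition (C4) holds for almost every orientation of the predictors, and for $u=d$ it is assumed in [14].

Let $\sigma_0=\mathrm E\rho(\epsilon)\in(0,\infty]$ and $X_f=X-\mathrm E\{f(X)X\}/\mathrm Ef(X)$, and put

$$
H=\mathrm E\{f(X)X_fX_f^T\},\qquad V=\tau(1-\tau)H^{-1}\mathrm E(X_fX_f^T)H^{-1}.
$$

Let $Z\sim N(0,V)$. Independently, let $W$ have the normal limit law of $\sqrt n(\hat\Sigma-\Sigma)$, where $\hat\Sigma$ is the sample covariance matrix with divisor $n$. Let $\Lambda$ be the set of eigenvalues of $\Sigma$ other than $\lambda_1,\ldots,\lambda_d$, with eigenprojections $P_\lambda$. Define

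$$
c_\lambda=\sum_{i=1}^d\frac{b_i^2\lambda_i\lambda}{(\lambda_i-\lambda)^2},\qquad K=\sum_{\lambda\in\Lambda}\frac{P_\lambda}{c_\lambda},\qquad \xi=\sum_{\lambda\in\Lambda}\sum_{i=1}^d\frac{b_iP_\lambda Wv_i}{\lambda_i-\lambda}.
$$

The vectors $P_\lambda Z$ and $P_\lambda\xi$ are the limiting errors of two independent estimates of $P_\lambda\beta_0$. The first comes from the quantile regression, and the second from the sample principal components.

### 3.2 Limit distribution

All proofs are given in the Supplementary Material.

**Theorem 1.** *Assume (C1)–(C4) and $d\le u\le p$. Then $\sqrt n(\hat\beta_u-\beta_0)$ converges in distribution to the function $\zeta_u$ of $(Z,W)$ given in (S8), and $\zeta_p=Z$.*

*(a) If $\sigma_0<\infty$, then*

$$
\zeta_d=(H+\sigma_0K)^{-1}(HZ+\sigma_0K\xi).\tag{3.1}
$$

*The posterior covariance of $\sqrt n\beta$ then converges in probability to $\sigma_0(H+\sigma_0K)^{-1}$ for $u=d$, and to $\sigma_0H^{-1}$ for $u=p$.*

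*(b) If $\epsilon$ is independent of $X$, then*

$$
\zeta_u=Z-\bar Q\sum_{\lambda\in\Lambda}k_\lambda T_\lambda,\qquad T_\lambda=P_\lambda(Z-\xi),\quad k_\lambda=\frac{x_\lambda}{1+x_\lambda},\quad x_\lambda=\frac{\sigma_0}{f\lambda c_\lambda},\tag{3.2}
$$

*with $k_\lambda=1$ if $\sigma_0=\infty$. Here, $\bar Q$ is a random average of the projections onto $F^\perp$, $F\in\mathcal M^*$. It depends only on $(T_\lambda)_{\lambda\in\Lambda}$ and on the part $W^\circ$ of $W$ that is block diagonal with respect to the eigenspaces of $\Sigma$.*

**Remark 1.** The exponent $2/3$ in (C3) cannot be lowered. An example with $u=p=1$ is given in S2.4.

## 4. Efficiency of the BEQR

In this section, $X=\mu+LX^0$, where $L$ is nonsingular and $X^0$ is spherically symmetric, with identity covariance and finite fourth moments. The kurtosis factor $\omega=\mathrm E|X^0|^4/\{p(p+2)\}$ equals one for normal predictors. We fix the law of $(X^0,\epsilon)$, subject to (C2), and call a pair $(L,\beta_0)$ with $\beta_0\neq0$ a *design*. All risks are those of the limit laws. Define

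$$
\mathcal R(\kappa)=\sup_{x>0}\frac{1+\kappa x}{(1+x)^2}=\begin{cases}1,&\kappa\le2,\\[2pt] \dfrac{\kappa^2}{4(\kappa-1)},&\kappa>2,\end{cases}
$$

and $\mathcal R(\infty)=\infty$. For $2<\kappa<\infty$, the supremum is attained at $x=1-2/\kappa$.

### 4.1 Errors independent of the predictors

Put

$$
\kappa=\frac{\omega f\sigma_0}{\tau(1-\tau)}.\tag{4.1}
$$

**Theorem 2.** *Let $\epsilon$ be independent of $X$, with $\mathrm E|\epsilon|^{2/3}<\infty$, and fix $1\le d\le u<p$. Consider all designs that have envelope dimension $d$ and satisfy (C3) and (C4).*

*(a) The supremum of $\mathrm E|\zeta_u|^2/\mathrm E|Z|^2$ over these designs equals $\mathcal R(\kappa)$.*

*(b) If $\kappa\le2$, then in every such design, $|\zeta_u|^2$ and $\zeta_u^T\Sigma\zeta_u$ are stochastically no larger than $|Z|^2$ and $Z^T\Sigma Z$, respectively.*

*(c) If $\kappa\le2$, and either $u=d$ or every $\lambda\in\Lambda$ is simple, then $\mathrm E\chi(\zeta_u)\le\mathrm E\chi(Z)$ for every convex loss $\chi\ge0$.*

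For normal predictors and $\sigma_0<\infty$, $\kappa$ is the limiting ratio of the posterior variance to the sampling variance in the BQR. Enveloping is thus safe exactly when the BQR posterior standard deviations are too large by a factor of at most $\sqrt2$.

The next result bounds $\kappa$ over the classes of densities studied in [1]. Its proof adapts a crossing argument used for sections of convex bodies [9, 7].

**Theorem 3.** *Let $\epsilon$ be independent of $X$, with density $f_\epsilon$ and $\tau$th quantile zero.*

*(a) If $f_\epsilon$ is log-concave, then $\kappa\le\omega$, with equality only for a rescaled ALD with parameter $\tau$.*

*(b) If $f_\epsilon^{-1/(\nu+1)}$ is convex for some $\nu>1$, then $\kappa\le\omega\nu/(\nu-1)$. This bound is attained for every $\tau$ and $\nu$.*

Consequently, for normal predictors, the BEQR is never worse than the BQR throughout the class in (b) if and only if $\nu\ge2$. This class contains the Student $t_\nu$ density, and the conclusion holds at every quantile level.

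**Remark 2.** In the data analyses of [14], efficiency is measured by the lengths of credible intervals. Take normal predictors, independent errors with a finite mean, and $u=d$. In an eigendirection with $\lambda\in\Lambda$, the ratios of BEQR to BQR variances converge to

$$
\frac1{1+x_\lambda}\quad\text{(posterior)},\qquad\frac{1+\kappa x_\lambda}{(1+x_\lambda)^2}\quad\text{(sampling)}.
$$

The posterior understates the gain if $\kappa<1$, and overstates it if $\kappa>1$. When $x_\lambda<\kappa-2$, it reports a gain although there is a loss.

### 4.2 Heteroskedastic errors

For general errors with a finite mean, define

$$
\kappa=\omega\sigma_0\max_{v\ne0}\frac{v^TH^{-1}v}{v^TVv}.\tag{4.2}
$$

This number does not depend on the design, and it agrees with (4.1) under independence. We use the prediction loss $\zeta^TH\zeta$, which is proportional to the leading term of the excess check risk when the intercept is optimized.

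**Theorem 4.** *Let $p\ge2$ and $\mathrm E|\epsilon|<\infty$. Consider all designs that satisfy (C4), each fitted with its true dimension $u=d$.*

*(a) We have $\mathrm E(\zeta_d^TH\zeta_d)\le\mathcal R(\kappa)\,\mathrm E(Z^THZ)$. Moreover, $\mathrm E(\zeta_d^TH\zeta_d)\le\mathrm E(Z^THZ)$ in all designs if and only if $\kappa\le2$.*

*(b) We have $\mathrm{cov}(\zeta_d)\preceq V$ in all designs if and only if $\kappa\le2$ and $V$ is a scalar multiple of $H^{-1}$.*

### 4.3 Choice of the scale

**Corollary 1.** *Suppose that $\sigma$ is not sampled, but is held at a positive statistic that converges in probability to $\sigma_*\in(0,\infty)$. Then Theorems 1, 2 and 4 hold with $\sigma_*$ in place of $\sigma_0$, without (C3) or any moment condition on $\epsilon$.*

For independent errors, take $\sigma=\tau(1-\tau)/(\hat\omega\hat f)$, with consistent estimators $\hat\omega$ and $\hat f$; see [13] for the latter. This gives $\kappa=1$, so the BEQR is never worse than the BQR in the sense of Theorem 2. The same guarantee survives an underestimate of $\omega f$ by any factor up to two. For $\omega=1$, this scale is the one known to calibrate the BQR intervals [2].

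## 5. Illustrations

Table 1 evaluates (4.1) for normal predictors, with each error law shifted to have $\tau$th quantile zero. Here, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $z_t=\Phi^{-1}(t)$. The $\chi^2_1$ row shows that skewness can cause a loss even when the tails are exponentially light.

| Errors | $\tau(1-\tau)\kappa$ | $\kappa$, $\tau=0.1$ | $\mathcal R(\kappa)$ | $\kappa$, $\tau=0.5$ | $\mathcal R(\kappa)$ |
|---|---|---|---|---|---|
| Normal | $\varphi(z_\tau)^2$ | 0.34 | 1 | 0.64 | 1 |
| $t_2$ | $4\tau^2(1-\tau)^2$ | 0.36 | 1 | 1 | 1 |
| $\chi^2_1$ | $2\varphi(z_{(1+\tau)/2})^2$ | 3.5 | 1.2 | 0.81 | 1 |
| $\exp\{N(0,4)\}$ | $\frac12\varphi(z_\tau)e^{2-2z_\tau}\{\tau-\Phi(z_\tau-2)\}$ | 9.3 | 2.6 | 2.8 | 1.1 |
| Cauchy | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

Table 1: Values of $\kappa$ and of the worst-case risk ratio.

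For a median regression with errors $0.9N(0,1)+0.1N(0,100^2)$, we obtain $\kappa=6.25$. In a direction with $x_\lambda=0.68$, enveloping at the true dimension lowers the posterior variance by about 40%, but raises the sampling variance by 86%.

Finally, let $\tau=1/2$ and $\epsilon=\exp(\gamma^TX^0)\epsilon_0$, where $X^0$ and $\epsilon_0$ are independent and standard normal. For $L=I$, we have $\sigma_0=\varphi(0)e^{|\gamma|^2/2}$, $H=\sigma_0I$ and $V=(I+\gamma\gamma^T)/(4\sigma_0^2)$. Hence, $\kappa=(2/\pi)e^{|\gamma|^2}$ for $p\ge2$. By Theorem 4, enveloping is safe for prediction exactly when $|\gamma|^2\le\log\pi$. For every $\gamma\ne0$, it increases the variance of some linear combination of the coefficients in some design.

## 6. Discussion

Our results concern the exact posterior mean, with $p$ and the data distribution held fixed. They leave three questions open. First, they cover each fixed $u\ge d$, and hence any consistent dimension selector, but we have not analyzed the leave-one-out selector of [14]. Second, we do not know whether Theorem 4(a) extends to $u>d$. Third, the censored version of the model has a different likelihood, and needs a separate analysis.

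## Supplementary Material

### S1. Proof of Theorem 1

We write $\mathrm E_n$ for posterior expectation, $\|\cdot\|$ for the Frobenius norm, and $|z|_H^2=z^THz$. For a subspace $S$, $P_S$ is the orthogonal projection onto $S$, $Q_S=I-P_S$, and $\Pi_S$ is the $H$-orthogonal projection onto $S$. We set $1/\infty=0$.

Bounds are asserted for large $n$, on events of probability arbitrarily close to one on which the $O_p(1)$ quantities below are bounded. The positive constants $c$, $C$ and $C_m$ may depend on the event. When $u=p$, the Grassmannian is a point, and the steps that concern it are void.

#### S1.1 The marginal posterior

Replace $\mu_Y$ by $\alpha=\mu_Y-\beta^T\mu_X$, whose prior is also flat. Put $\theta=(\alpha,\beta^T)^T$, $\tilde X=(1,X^T)^T$ and $\hat\Sigma_j=\Gamma_j^T\hat\Sigma\Gamma_j$. Integrating out $\mu_X$, $\Omega_1$ and $\Omega_2$ gives the factor $\prod_{j=1}^2|\Psi_j+n\hat\Sigma_j|^{-(n-1+\nu_j)/2}$.

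We use the invariant measure on the Grassmannian, which is proportional to $|I+A^TA|^{-p/2}dA$, and the Lebesgue measure for $\theta\in\mathbb R\times S$. The posterior density of $(S,\theta,\sigma)$ is then proportional to

$$
g_n(S)e^{-nJ_n(S)/2}\,\sigma^{-N-1}\exp[-\{b_\sigma+\mathcal L_n(\theta)+q_S(\beta)\}/\sigma],\tag{S1}
$$

where $N=n+a_\sigma+u/2$ and

$$
\mathcal L_n(\theta)=\sum_i\rho(Y_i-\theta^T\tilde X_i),\qquad q_S(\beta)=\tfrac12(\beta-e)^T\Gamma_1M\Gamma_1^T(\beta-e),
$$

$$
J_n(S)=\log\frac{|\hat\Sigma_1||\hat\Sigma_2|}{|\hat\Sigma|},\qquad g_n(S)=\pi_A(A)|I+A^TA|^{p/2}\prod_{j=1}^2\frac{|\hat\Sigma_j|^{(1-\nu_j)/2}}{|I+n^{-1}\hat\Sigma_j^{-1}\Psi_j|^{(n-1+\nu_j)/2}}.
$$

Set $g_n=0$ off the chart. The product over $j$ converges uniformly, in probability, to a function that is continuous on the chart and bounded away from zero and infinity. The remaining factor vanishes as $\|A\|\to\infty$. Thus, $g_n$ converges uniformly to a continuous function $g$ that is positive exactly on the chart.

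With $\Xi=\hat\Sigma_2^{-1/2}\Gamma_2^T\hat\Sigma\Gamma_1\hat\Sigma_1^{-1/2}$, the Schur complement formula gives $J_n=-\log|I-\Xi^T\Xi|$. Therefore,

$$
J_n\ge\|\Xi\|^2,\qquad J_n=\|\Xi\|^2+O(\|\Xi\|^4)\ \text{ as }\Xi\to0.\tag{S2}
$$

#### S1.2 The geometry of $\mathcal M$

Each $F\in\mathcal M$ is the direct sum of $\mathcal E_0$ and subspaces of the eigenspaces of $\Sigma$ restricted to $\mathcal E_0^\perp$. The components of $\mathcal M$ are therefore products of Grassmannians.

Given $F$, extend $v_1,\ldots,v_d$ to an orthonormal eigenbasis, with eigenvalues $\lambda_1,\ldots,\lambda_p$, whose first $u$ vectors span $F$. For $B=\sum_{i\le u<j}B_{ji}v_jv_i^T$, put $F_B=\{z+Bz:z\in F\}$. The tangent space of $\mathcal M$ at $F$ consists of the coordinates $B_{ji}$ with $i>d$ and $\lambda_i=\lambda_j$. Let $\mathcal B_F$ be the span of the other coordinates.

By the tubular neighborhood theorem, $(F,B)\mapsto F_B$, for small $B\in\mathcal B_F$, parameterizes a neighborhood $\mathcal U$ of $\mathcal M$. Its Jacobian is one at $B=0$. Let $\delta(S)$ be the distance from $S$ to $\mathcal M$.

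**Lemma S1.** *For sufficiently small $\mathcal U$, we have $\|Q_S\Sigma P_S\|+|Q_S\beta_0|\ge c\,\delta(S)$ on $\mathcal U$, and the left side is at least $c$ outside $\mathcal U$. If $\lambda_1,\ldots,\lambda_d$ are simple, then $\|Q_S\Sigma P_S\|\ge c\,\delta(S)$ on $\mathcal U$.*

*Proof.* For $S=F_B$, we have $P_S=P_F+B+B^T+O(\|B\|^2)$. Hence,

$$
Q_S\Sigma P_S=\Sigma B-B\Sigma+O(\|B\|^2),\qquad Q_S\beta_0=-B\beta_0+O(\|B\|^2).\tag{S3}
$$

Let $B\in\mathcal B_F$ and $\Sigma B=B\Sigma$. Then $B_{ji}=0$ unless $i\le d$ and $\lambda_i=\lambda_j$. For each $j$ there is at most one such $i$, and there is none if $\lambda_1,\ldots,\lambda_d$ are simple. Because $b_i\ne0$, the further condition $B\beta_0=0$ forces $B=0$.

The linear part of (S3) is thus injective on $\mathcal B_F$, and in the simple case so is its first component. Compactness of $\mathcal M$ gives the bounds on $\mathcal U$. The bound outside $\mathcal U$ holds because the continuous function on the left vanishes only on $\mathcal M$. ∎

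#### S1.3 The check loss

Let $\psi(t)=\tau-I(t<0)$, $h=\theta-\theta_0$, $D=\mathrm E\{f(X)\tilde X\tilde X^T\}$ and $G_n=n^{-1/2}\sum_i\psi(\epsilon_i)\tilde X_i$. The Schur complement of the intercept entry of $D$ is $H$.

Let $Z_n$ be the slope part of $D^{-1}G_n$, and let $W_n=\sqrt n(\hat\Sigma-\Sigma)$. Because $\mathrm E\{\psi(\epsilon)\mid X\}=0$, the central limit theorem gives $(Z_n,W_n)\to(Z,W)$ in distribution.

The function $\mathcal L(h)=\mathrm E\{\rho(\epsilon-h^T\tilde X)-\rho(\epsilon)\}$ is finite and convex. By (C2), its gradient is $\dot{\mathcal L}(h)=Dh+O(|h|^2)$, for all $h$. In particular, $\mathcal L(h)\ge c\min(|h|^2,|h|)$.

Let $e_n(h)$ be the centered empirical process of $\{\psi(\epsilon-h^T\tilde X)-\psi(\epsilon)\}\tilde X$. Indicators of half-spaces multiplied by a fixed square-integrable function form a Donsker class [17, Sections 2.5–2.6], and our class is $L_2$-continuous at $h=0$. Thus, $\sup_h|e_n(h)|=O_p(1)$, and $\sup_{|h|\le\delta_n}|e_n(h)|=o_p(1)$ whenever $\delta_n\to0$. By definition,

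$$
\dot{\mathcal L}_n(\theta):=-\sum_i\psi(\epsilon_i-h^T\tilde X_i)\tilde X_i=n\dot{\mathcal L}(h)-\sqrt n\{G_n+e_n(h)\}.\tag{S4}
$$

Put $\sigma_n=\{b_\sigma+\mathcal L_n(\theta_0)\}/n$ and $s_n=(\sigma_n/n)^{1/2}$. Almost surely, $\sigma_n\to\sigma_0$. The Marcinkiewicz–Zygmund law states that $n^{-1/r}\sum_i|\epsilon_i|\to0$ almost surely if $r\in(0,1)$ and $\mathrm E|\epsilon|^r<\infty$. Taking $r=2/3$ gives $s_n^2=o(n^{-1/2})$.

Write $h=s_nt$, so that $t$ ranges over $\mathcal T_S=(\mathbb R\times S-\theta_0)/s_n$. After integrating out $\sigma$, the density (S1) is proportional to $g_ne^{-nJ_n/2}\ell_n$, where

$$
\ell_n(S,t)=\left\{1+\frac{\mathcal L_n(\theta)-\mathcal L_n(\theta_0)+q_S(\beta)}{n\sigma_n}\right\}^{-N}.
$$

**Lemma S2.** *For each $m$, $\ell_n(S,t)\le C_m(1+|t|)^{-m}$. Uniformly in $S$ and in bounded $t$,*

$$
\log\ell_n(S,t)=-\tfrac12t^TDt+\sigma_0^{-1/2}t^TG_n-q_S(\beta_0)/\sigma_0+o_p(1).
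$$

*Proof.* Integrating (S4) along a segment gives

$$
\frac{\mathcal L_n(\theta)-\mathcal L_n(\theta_0)}{\sigma_n}=\frac{\mathcal L(s_nt)}{s_n^2}-\sigma_n^{-1/2}t^T\left\{G_n+\int_0^1e_n(ys_nt)\,dy\right\}.
$$

The expansion follows because $s_n\to0$ and $N/n\to1$. The right side is also at least

$$
c\min(|t|^2,|t|/s_n)-C|t|\ge|t|-C'.
$$

Since $q_S\ge0$, we obtain, for large $n$,

$$
\ell_n\le\{(1-C'/n)(1+|t|/n)\}^{-N}\le C(1+|t|/m)^{-m}.\qquad∎
$$

#### S1.4 The posterior of the subspace

We use Laplace's method around a manifold, as in [10]. The unnormalized posterior density of $S$ is

$$
p_n(S)=g_n(S)e^{-nJ_n(S)/2}\int_{\mathcal T_S}\ell_n(S,t)\,dt.
$$

By (S2), $nJ_n\ge cn\|Q_S\Sigma P_S\|^2-C$. The distance of $\mathcal T_S$ from the origin is $|Q_S\beta_0|/s_n$. Lemma S2 therefore gives, for each $m$,

$$
p_n(S)\{1+\mathrm E_n(|t|^2\mid S)\}\le C_m\left(1+\sqrt n\|Q_S\Sigma P_S\|+|Q_S\beta_0|/s_n\right)^{-m}.
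$$

If $\sigma_0<\infty$, then $s_n\le Cn^{-1/2}$, and we apply the first part of Lemma S1. Otherwise, we also use its second part, together with $s_n\le n^{-1/4}$. In both cases,

$$
p_n(S)\{1+\mathrm E_n(|t|^2\mid S)\}\le\begin{cases}C_m\{1+\sqrt n\,\delta(S)\}^{-m},&S\in\mathcal U,\\ C_mn^{-m/4},&S\notin\mathcal U.\end{cases}\tag{S5}
$$

Now let $S=F_{B/\sqrt n}$, with $F\in\mathcal M$ and bounded $B\in\mathcal B_F$. Because $\beta_0+B\beta_0/\sqrt n\in S$, we have $\mathcal T_S=\mathbb R\times(S+\sigma_n^{-1/2}B\beta_0)$. Define

$$
J_X=\|\Sigma^{-1/2}(Q_FWP_F+\Sigma B-B\Sigma)\Sigma^{-1/2}\|^2,\qquad J_Y=\sigma_0^{-1}|(I-\Pi_F)(Z-B\beta_0)|_H^2.
$$

We apply (S2) and (S3) to $J_n$, and integrate the normal kernel of Lemma S2 over $\mathcal T_S$. Uniformly in $F$ and in bounded $B$, this gives

$$
p_n(F_{B/\sqrt n})=A_nw(F)\exp\{-(J_X+J_Y)/2\}+o_p(1),\tag{S6}
$$

with $J_X$ and $J_Y$ evaluated at $(Z_n,W_n)$. The factor

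$$
A_n=(2\pi)^{(u+1)/2}\{\mathrm Ef(X)\}^{-1/2}\exp\{G_n^TD^{-1}G_n/(2\sigma_0)\}
$$

does not depend on $(F,B)$. The function $w(F)=g(F)|\Gamma_1^TH\Gamma_1|^{-1/2}e^{-q_F(\beta_0)/\sigma_0}$, extended by zero, is continuous and is positive exactly on the chart.

The proof of Lemma S1 shows that the quadratic part of $J_X+J_Y$ is positive definite on $\mathcal B_F$. By (C4), there is therefore a probability measure $\mu_{Z,W}$ on $\{(F,B):F\in\mathcal M^*,B\in\mathcal B_F\}$ with density proportional to $w(F)e^{-(J_X+J_Y)/2}$.

In $\int p_n$, the substitution $S=F_{B/\sqrt n}$ gives a factor $n^{-j/2}$ near a component of codimension $j$. By (S5) and (S6), the remaining integral is $O_p(1)$, and its total over $\mathcal M^*$ is bounded away from zero in probability. The other components and the complement of $\mathcal U$ are thus negligible. Dominated convergence shows that the posterior of $(F,B)$ is approximated by $\mu_{Z_n,W_n}$, including moments in $B$. It also follows from (S5) that

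$$
\mathrm E_n|h|^2=O_p(s_n^2)=o_p(n^{-1/2}).\tag{S7}
$$

#### S1.5 The posterior mean

When $\sigma_0=\infty$, the posterior is wider than $n^{-1/2}$, so its normal approximation does not locate the mean accurately enough. We use an exact identity instead.

Given $(S,\sigma)$, the density (S1) is locally Lipschitz in $\theta$ and has exponentially decaying tails. Its derivative along any direction in $\mathbb R\times S$ therefore integrates to zero. Averaging over $\sigma$ gives

$$
\mathrm E_n(\dot{\mathcal L}_n+\dot q_S\mid S)\perp\mathbb R\times S,
$$

where $\dot q_S$ is the gradient of $q_S$ with respect to $\theta$. By (S4), this becomes

$$
D\,\mathrm E_n(\sqrt nh\mid S)-G_n+\mathrm E_n(R_n\mid S)\perp\mathbb R\times S,
$$

with $|R_n|\le C\sqrt n|h|^2+|e_n(h)|+C(1+|h|)/\sqrt n$. Markov's inequality gives

$$
\mathrm E_n|e_n(h)|\le\sup_{|h|\le n^{-1/8}}|e_n(h)|+n^{1/4}\,\mathrm E_n|h|^2\,\sup_h|e_n(h)|.
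$$

Hence, $\mathrm E_n|R_n|=o_p(1)$, by (S7).

The orthogonality says that $\mathrm E_n(\sqrt nh\mid S)$ is the $D$-projection of $D^{-1}\{G_n-\mathrm E_n(R_n\mid S)\}$ onto the affine space $\sqrt n(\mathbb R\times S-\theta_0)$. Taking slope parts and averaging over $S$, we obtain

$$
\sqrt n(\hat\beta_u-\beta_0)=\mathrm E_n\{\Pi_SZ_n-\sqrt n(I-\Pi_S)\beta_0\}+o_p(1).
$$

The integrand is at most $C\{1+\sqrt n\,\delta(S)\}$ in norm. At $S=F_{B/\sqrt n}$, it equals $\Pi_SZ_n+(I-\Pi_S)B\beta_0$. By S1.4, the right side is therefore the value at $(Z_n,W_n)$, up to $o_p(1)$, of the continuous function

$$
\zeta_u=\int\{\Pi_FZ+(I-\Pi_F)B\beta_0\}\,d\mu_{Z,W}(F,B).\tag{S8}
$$

This proves the convergence. For $u=p$, we have $\Pi_F=I$ and $\zeta_p=Z$.

#### S1.6 Parts (a) and (b)

In the basis of S1.2,

$$
J_X=\sum_{i\le u<j}\frac{\{W_{ji}+(\lambda_j-\lambda_i)B_{ji}\}^2}{\lambda_i\lambda_j}.
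$$

Under the measure $e^{-J_X/2}dB$, the coordinates with $\lambda_i\ne\lambda_j$ are independent normal, with means $W_{ji}/(\lambda_i-\lambda_j)$ and variances $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. The other coordinates in $\mathcal B_F$ are flat. The induced measure of $y=B\beta_0\in F^\perp$ thus has density

$$
C_F\exp\left\{-\tfrac12\|\Sigma^{-1}Q_FW^\circ P_F\|^2-\tfrac12(y-Q_F\xi)^TK(y-Q_F\xi)\right\},\tag{S9}
$$

where $C_F>0$ depends only on the component of $F$.

For (a), let $u=d$ and $\sigma_0<\infty$, so that $F=\mathcal E_0$. Put $z=\sqrt n(\beta-\beta_0)$. By Lemma S2 and (S5), the joint posterior of $(B,z)$ is approximated, including second moments, by the law with kernel

$$
\exp\{-J_X/2-|z-Z|_H^2/(2\sigma_0)\},\qquad z\in F+B\beta_0,
$$

evaluated at $(Z_n,W_n)$. The mean of $z$ under this law is (S8). By (S9), the marginal kernel of $z$ is

$$
\exp\{-(z-\xi)^TK(z-\xi)/2-|z-Z|_H^2/(2\sigma_0)\},
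$$

which has the stated mean and covariance. For $u=p$, only the second term of the exponent is present.

For (b), we have $H=f\Sigma$ and $\Pi_F=P_F$. Multiply (S9) by $e^{-J_Y/2}$, where $J_Y=f\sigma_0^{-1}(Q_FZ-y)^T\Sigma(Q_FZ-y)$, and complete the square in each eigenspace. Given $F$, the mean of $y$ is $Q_F(Z-\sum_\lambda k_\lambda T_\lambda)$. The marginal density of $F$ is proportional to

$$
C_F'\,w(F)\exp\left\{-\frac12\|\Sigma^{-1}Q_FW^\circ P_F\|^2-\frac12\sum_{\lambda\in\Lambda}\frac{|Q_FT_\lambda|^2}{c_\lambda(1+x_\lambda)}\right\},\tag{S10}
$$

where $C_F'>0$ is nonrandom. Taking $\bar Q$ to be the mean of $Q_F$ under (S10) gives (3.2). ∎

### S2. Proofs of the remaining results

Spherical symmetry gives

$$
\mathrm E(X_i^0X_j^0X_k^0X_l^0)=\omega(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
$$

In an eigenbasis of $\Sigma$, the entries $W_{ij}$, $i<j$, are therefore independent $N(0,\omega\lambda_i\lambda_j)$ variables, and are independent of the diagonal. Consequently, the vectors $P_\lambda\xi\sim N(0,\omega c_\lambda P_\lambda)$ are independent of each other and of $(Z,W^\circ)$.

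#### S2.1 Proof of Theorem 2

Here, $V=\tau(1-\tau)f^{-2}\Sigma^{-1}$. Thus, $P_\lambda Z\sim N(0,a_\lambda P_\lambda)$, with $a_\lambda=\tau(1-\tau)/(f^2\lambda)$. Put

$$
r_\lambda=\frac{a_\lambda}{a_\lambda+\omega c_\lambda},\qquad U=Z-\sum_{\lambda\in\Lambda}r_\lambda T_\lambda.
$$

The normal vector $U$ is uncorrelated with, and hence independent of, $\{(T_\lambda),W^\circ\}$. Its projections onto the eigenspaces of $\Sigma$ are independent and isotropic. By (3.2),

$$
Z=U+\sum_\lambda r_\lambda T_\lambda,\qquad\zeta_u=U+\sum_\lambda(r_\lambda I-k_\lambda\bar Q)T_\lambda.\tag{S11}
$$

The matrix $\bar Q$ commutes with each $P_\lambda$, and $0\preceq\bar Q\preceq I$. Therefore, $(r_\lambda I-k_\lambda\bar Q)T_\lambda$ lies in the range of $P_\lambda$, and

$$
|(r_\lambda I-k_\lambda\bar Q)T_\lambda|\le\max(r_\lambda,|r_\lambda-k_\lambda|)\,|T_\lambda|.\tag{S12}
$$

On the eigenspaces of $\lambda_1,\ldots,\lambda_d$, the vectors $\zeta_u$ and $Z$ agree. If $\kappa<\infty$, then $\omega c_\lambda/a_\lambda=\kappa/x_\lambda$ and $r_\lambda=x_\lambda/(\kappa+x_\lambda)$.

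(a) Let $\kappa<\infty$. By (S12) and independence, $\mathrm E|P_\lambda\zeta_u|^2$ is at most the larger of the two values obtained by replacing $\bar Q$ with $0$ and with $I$. Relative to $\mathrm E|P_\lambda Z|^2$, these values are one and

$$
(1-k_\lambda)^2+k_\lambda^2\frac{\omega c_\lambda}{a_\lambda}=\frac{1+\kappa x_\lambda}{(1+x_\lambda)^2}.\tag{S13}
$$

Summing over the eigenspaces gives the upper bound.

For the lower bound, take $\Sigma$ diagonal with distinct entries. Let $\beta_0$ have its first $d$ entries equal to $b>0$, and the others zero. Then $\mathcal M$ is a finite set of coordinate subspaces, and only the span $F$ of the first $u$ axes lies in the chart. Thus, $\bar Q=Q_F$, and the variance ratio of the last coordinate is exactly (S13).

Because $c_{\lambda_p}\propto b^2$, we can give $x_{\lambda_p}$ any positive value. As $\lambda_p\to0$ with the other eigenvalues fixed, the share of the last coordinate in $\mathrm E|Z|^2$ tends to one. The supremum is therefore at least $\mathcal R(\kappa)$. If $\kappa=\infty$, the ratio for the last coordinate is $\omega c_{\lambda_p}/a_{\lambda_p}$, which is unbounded in $b$.

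(b) If $\kappa\le2$, then $k_\lambda/r_\lambda=(\kappa+x_\lambda)/(1+x_\lambda)\le2$. The maximum in (S12) is then $r_\lambda$. Condition on $\{(T_\lambda),W^\circ\}$. The squared norms of the projections of $\zeta_u$ onto the eigenspaces are independent scaled noncentral chi-squared variables. The same holds for $Z$, with the same scales and with noncentralities that are at least as large. Such variables increase stochastically with the noncentrality, and both losses are positive combinations of them.

(c) Under either assumption, $\bar QP_\lambda$ is a scalar multiple of $P_\lambda$. By (S10), the scalar does not change when the signs of the $T_\lambda$ are changed. We may therefore insert independent random signs $\iota_\lambda$ into (S11), obtaining

$$
\zeta_u\overset{d}{=}U+\sum_\lambda m_\lambda\iota_\lambda r_\lambda T_\lambda,
$$

where $|m_\lambda|\le1$ and $m_\lambda$ does not depend on the signs. We now use the usual contraction argument. The average over the signs of $\chi$ at this vector is a convex function of $(m_\lambda)$, and it has the same value at every vertex of the cube. It is thus at most its value at $m_\lambda\equiv1$, which corresponds to $Z$. ∎

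#### S2.2 Proof of Theorem 3

Zero is interior to the support, so $f_\epsilon$ is positive and Lipschitz near zero. For (b), let

$$
f_*(t)=f\left\{1+\frac{f\rho(t)}{\nu\tau(1-\tau)}\right\}^{-\nu-1}.
$$

This density belongs to the class and has $f_*(0)=f$. It puts mass $1-\tau$ on $(0,\infty)$ and mass $\tau$ on $(-\infty,0)$. Direct integration gives $\int\rho f_*=\tau(1-\tau)\nu/\{(\nu-1)f\}$.

On $[0,\infty)$, the function $f_\epsilon^{-1/(\nu+1)}-f_*^{-1/(\nu+1)}$ is convex and vanishes at zero. Hence, $f_\epsilon\ge f_*$ up to some point $t_0$, and $f_\epsilon\le f_*$ afterwards. If $t_0=\infty$, the equality of the masses makes the two densities agree almost everywhere on the half-line. Otherwise,

$$
\int_0^\infty t(f_*-f_\epsilon)\,dt=\int_0^\infty(t-t_0)(f_*-f_\epsilon)\,dt\ge0,
$$

with equality only if they agree almost everywhere. The negative half-line is treated in the same way. Thus, $\sigma_0\le\int\rho f_*$, which proves (b).

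For (a), use $f_*(t)=f\exp[-f\rho(t)/\{\tau(1-\tau)\}]$, for which $\int\rho f_*=\tau(1-\tau)/f$, and apply the same argument to $\log f_*-\log f_\epsilon$. ∎

#### S2.3 Proof of Theorem 4

Put $\tilde V=H^{1/2}VH^{1/2}$ and $\tilde K=\sigma_0H^{-1/2}KH^{-1/2}$. Because $\mathrm{cov}(K\xi)=\omega K$, (3.1) gives

$$
\tilde V_d:=\mathrm{cov}(H^{1/2}\zeta_d)=(I+\tilde K)^{-1}(\tilde V+\omega\sigma_0\tilde K)(I+\tilde K)^{-1}.\tag{S14}
$$

By (4.2), $\omega\sigma_0I\preceq\kappa\tilde V$. In an eigenbasis of $\tilde K$, with eigenvalues $x_j$, we therefore have

$$
\mathrm{tr}\,\tilde V_d\le\sum_j\tilde V_{jj}\frac{1+\kappa x_j}{(1+x_j)^2}\le\mathcal R(\kappa)\,\mathrm{tr}\,\tilde V.
$$

If $\tilde V$ is a multiple of $I$, then $\tilde V_d=\tilde V(I+\kappa\tilde K)(I+\tilde K)^{-2}$, which is at most $\tilde V$ when $\kappa\le2$. This proves the bound and both sufficiency claims.

For necessity, let $H_0$ and $V_0$ correspond to $L=I$, and fix a unit vector $v$. Take $L$ positive definite, with distinct eigenvalues and with $v$ as an eigenvector. Then $H=LH_0L$ and $V=L^{-1}V_0L^{-1}$. Let $\beta_0$ be a multiple of the sum of the other eigenvectors, so that $\mathcal E_0=v^\perp$. A rotation of the design secures (C4) without changing the comparisons.

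Now $\tilde K=x\tilde v\tilde v^T$, where $\tilde v$ is the unit vector along $H^{-1/2}v$. Scaling $\beta_0$ gives $x$ any positive value. If $v$ maximizes (4.2) for $L=I$, it also does so for this $L$, and $\tilde v^T\tilde V\tilde v=\omega\sigma_0/\kappa$. Hence,

$$
\mathrm{tr}(\tilde V_d-\tilde V)=\frac{\omega\sigma_0}\kappa\left\{\frac{1+\kappa x}{(1+x)^2}-1\right\},
$$

which is positive for $0<x<\kappa-2$. Thus, $\kappa\le2$ is necessary in both (a) and (b).

Finally, let $v$ be arbitrary. By (S14), the block of $\tilde V-\tilde V_d$ on $\tilde v^\perp$ vanishes, and its off-diagonal block is $x/(1+x)$ times that of $\tilde V$. Positive semidefiniteness forces the latter to vanish. Then $\tilde v$ is an eigenvector of $\tilde V$, or equivalently, $v$ is an eigenvector of $H_0V_0$. As this holds for every $v$, $H_0V_0$ is a scalar matrix. ∎

#### S2.4 Proofs of Corollary 1 and Remark 1

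For Corollary 1, let $\sigma_n$ denote the statistic at which $\sigma$ is held. Then

$$
\ell_n=\exp[-\{\mathcal L_n(\theta)-\mathcal L_n(\theta_0)+q_S(\beta)\}/\sigma_n].
$$

The proof of Lemma S2 applies with $\sigma_*$ in place of $\sigma_0$, and $s_n$ is of exact order $n^{-1/2}$. The identity in S1.5 holds for each fixed scale. No other step uses (C3) or the form of $\sigma_n$. ∎

For Remark 1, take $u=p=1$, $\mathrm EX=0$, $\mathrm EX^2=1$ and $\mathrm EX^3\ne0$. Let $\epsilon$ be independent of $X$, with a smooth density near zero and $f'=f_\epsilon'(0)\ne0$. Suppose that $P(|\epsilon|>t)\sim t^{-r}$, where $1/2<r<2/3$.

The Marcinkiewicz–Zygmund law with exponent $1/2$ gives $s_n\to0$. Lemma S2 thus still applies, and yields $\mathrm E_n(tt^T)\to I/f$ and $\mathrm E_n|t|^3=O_p(1)$. On the other hand, $\max_i|\epsilon_i|$ is of order $n^{1/r}$, so $\sqrt n s_n^2\to\infty$ in probability. Substituting

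$$
\dot{\mathcal L}(h)=fh+\tfrac12f'\,\mathrm E\{(h^T\tilde X)^2\tilde X\}+O(|h|^3)
$$

into the identity of S1.5 gives

$$
\hat\beta_p-\beta_0=-\left\{\frac{f'\,\mathrm EX^3}{2f^2}+o_p(1)\right\}s_n^2+O_p(n^{-1/2}).
$$

Hence, $\sqrt n|\hat\beta_p-\beta_0|\to\infty$ in probability, although all moments of $\epsilon$ of order below $r$ are finite. ∎
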